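# Sharp Worst-case Bounds for Quantized Stabilization of Piecewise Affine Systems from Large Initial Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time piecewise affine systems with $n\ge2$ states and $m$ inputs. The given feedback is assumed to have a piecewise quadratic Lyapunov function that decreases across every mode transition possible under a small quantization error. The controller knows the active mode and a bound $r$ on the initial state. For zooming quantizers with a fixed number of zoom factors, we determine the worst-case order of the number of levels. It is $r^{\min\{m,\lfloor n/2\rfloor\}}$ without state constraints and $r^{\min\{m,n-1\}}$ with them. In particular, such quantizers cannot in general achieve global stability. Controllers with unlimited memory can use a fixed alphabet, at the price of superlinear overshoot. For unconstrained plants whose state matrices have norm at most $L>1$, and for $N>L^n$ symbols per step, the worst-case overshoot exponent is $\log N/(\log N-n\log L)$.

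## I. Introduction

A controller connected to its sensor by a digital link receives one of finitely many symbols at each step. For linear plants, this does not restrict the set of initial states, because a single finite quantizer can be zoomed out and in [1], [2]; see also the survey [3]. Even without zooming, $O(\log r)$ levels steer a stabilizable single-input linear plant from a ball of radius $r$ into a fixed ball [4]. Trade-offs between the number of levels and the convergence time are given in [5].

For switched linear systems, finite data-rate stabilization is possible under slow switching [6], but it can fail in continuous time under arbitrary unknown switching [7]. For piecewise affine (PWA) systems, a global result with infinitely many levels appears in [8]. Wakaiki and Yamamoto [9] proposed zooming strategies with finitely many levels. Their Lyapunov function must decrease only across those transitions that can occur in one step under a bounded quantization error, whereas designs such as [10], [11] impose the decrease for all pairs of modes. The result of [9] is local. To cover a ball of radius $r$, it uses on the order of $r^n$ levels for state quantization and $r^m$ levels for input quantization.

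The objective of this paper is to determine how far this dependence on $r$ can be improved. We keep the stability assumption of [9], let the controller know the active mode, and take $n\ge2$.

We first study zooming quantizers with a fixed number of zoom factors. Without state constraints, the given gains always work with a quantizer having
$$O\big(r^{\min\{m,\lfloor n/2\rfloor\}}\big)$$
levels, and some plants require this order whatever gains are used. Thus the order $r^m$ in [9] is optimal in the worst case when $m\le n/2$, and can be reduced otherwise. No geometric zooming-out stage makes the result global. With state constraints, the optimal exponent becomes $\min\{m,n-1\}$. By contrast, the all-pairs condition on an unconstrained plant gives a number of levels independent of $r$.

We then allow arbitrary encoders and controllers with $N$ symbols per step. If the plant is unconstrained, its state matrices have norm at most $L>1$, and $N>L^n$, then every ball can be stabilized with peak $O(r^\kappa)$, where
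$$\kappa=\frac{\log N}{\log N-n\log L}.$$
We construct single-input plants whose optimal exponents approach $\kappa$. These plants are globally exponentially stable under exact state feedback, but no finite alphabet keeps their peak proportional to $r$.

It is known that discontinuous Lyapunov functions may give no robustness at all [12]. Our plants have a positive robustness margin, and the obstruction is that this margin does not grow with the state. Volume counting and encoders that track a state estimate are standard tools [3], [13], and our zooming-in stage follows [1], [2], [9]. The impossibility of finite gain in [14] concerns disturbances of unknown size, whereas here $r$ is known and there are no disturbances. The new ingredients are the dimension reduction in Lemma 3.3 and the plants that give the matching lower bounds. To our knowledge, no lower bounds of these orders have been obtained for PWA systems.

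Section II gives the setting and two basic lemmas. Sections III and IV treat zooming quantizers and controllers with memory, respectively. Section V evaluates the bounds on examples, and Section VI concludes the paper.

*Notation:* We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ for the induced Euclidean norm, and $\mathbf B_r:=\{x:|x|\le r\}$. The closure of a set is denoted by $\mathrm{Cl}$, the Minkowski sum by $\oplus$, and the Moore–Penrose inverse of $H$ by $H^\dagger$. Volume means Lebesgue outer measure. Constants, including those in $O(\cdot)$, may depend on the plant but not on $r\ge1$.

## II. PWA Systems with Quantized Feedback

Consider the plant
$$x_{k+1}=A_ix_k+B_iu_k+f_i\qquad(x_k\in\mathcal X_i),\tag{1}$$
where $x_k\in\mathbf X\subset\mathbb R^n$, $u_k\in\mathbb R^m$, $n\ge2$, and $m\ge1$. The set $\mathbf X$ is a finite disjoint union of cells $\mathcal X_i$, each an intersection of finitely many open or closed halfspaces. The mode at time $k$ is denoted by $i_k$. A feedback $u=K_ix+g_i$ is given, with $f_i=0$ and $g_i=0$ whenever $0\in\mathrm{Cl}(\mathcal X_i)$. Set
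$$H_i:=B_iK_i,\qquad h_i:=f_i+B_ig_i,\qquad G_i(x):=(A_i+H_i)x+h_i.$$
If the feedback is evaluated at $p$ instead of $x\in\mathcal X_i$, then the next state is
$$\Phi_i(x,p):=A_ix+H_ip+h_i=G_i(x)+H_i(p-x).$$
A controller *stabilizes* $\mathbf B_r$ if every trajectory starting in $\mathbf X\cap\mathbf B_r$ stays in $\mathbf X$ and converges to the origin.

### A. Quantizers

A quantizer with $N$ levels is a map $q:\mathbb R^n\to\mathbb R^n$ taking $N$ values. The upper bounds in Section III use the control law of [9],
$$u_k=K_{i_k}q_{\mu_k}(x_k)+g_{i_k},\qquad q_\mu(x):=\mu q(x/\mu),\tag{2}$$
but we do not require $q$ to be uniformly accurate on a large ball.

The lower bounds hold for a larger class. A *zooming controller with $N$ levels and $J$ zoom factors* has the form
$$u_k=\varphi(k,\mu_k,i_k,\sigma_k),\qquad \sigma_k\in\{1,\dots,N\},\qquad \mu_{k+1}/\mu_k\in\Gamma,\tag{3}$$
where $\Gamma$ consists of $J$ positive numbers. The data $\varphi$, $\Gamma$, and $\mu_0>0$ may depend on $r$ but not on $x_0$. The symbol and the zoom factor may be selected by any rule, with exact knowledge of the state. This class includes state quantization, input quantization, and the recomputation of quantized values from the active mode in [9, Section IV-B].

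### B. Assumption on stability

We use the hypotheses of [9] for state quantization.

**Assumption 2.1.** *There is $\Delta>0$ such that the sets*
$$\mathcal R_i:=G_i(\mathcal X_i),\qquad \mathcal B_i:=\{H_ie:|e|_\infty\le\Delta\}$$
*satisfy $\mathcal R_i\oplus\mathcal B_i\subset\mathbf X$. Moreover, there are $\alpha,\beta,\gamma>0$ and polynomials $V_i$ of degree at most two, which are quadratic forms if $0\in\mathrm{Cl}(\mathcal X_i)$, such that*
$$\alpha|x|^2\le V_i(x)\le\beta|x|^2,\qquad V_j(G_i(x))-V_i(x)\le-\gamma|x|^2\tag{4}$$
*for all $i$, all $x\in\mathcal X_i$, and all $j\in\mathcal S_i:=\{j:\mathcal X_j\cap(\mathcal R_i\oplus\mathcal B_i)\ne\emptyset\}$.*

For input quantization, [9] defines $\mathcal B_i$ with $B_i$ in place of $H_i$. That version implies Assumption 2.1 after $\Delta$ is reduced. All plants constructed below satisfy both versions.

Define $W(x):=V_i(x)^{1/2}$ for $x\in\mathcal X_i$. Fix $r_0>0$ so small that every cell meeting $\mathbf B_{r_0}$ has the origin in its closure and coincides with a cone on $\mathbf B_{r_0}$.

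**Lemma 2.2.** *Under Assumption 2.1, there are $\rho\in(0,1)$ and $c_0>0$ such that, for $x\in\mathcal X_i$ and $|e|\le\Delta$,*
$$W(G_i(x)+H_ie)\le\max\{\rho W(x),\,c_0|e|\}.\tag{5}$$

*Proof.* The point $x^+:=G_i(x)+H_ie$ lies in $\mathcal X_j$ for some $j\in\mathcal S_i$. Since $h_i=0$ unless $|x|>r_0$, there is $C_1$ such that $|G_i(x)|\le C_1|x|$ and $\|H_i\|\le C_1$. Let $\varepsilon\in(0,1]$.

Suppose that $|e|\le\varepsilon|x|$. The segment from $G_i(x)$ to $x^+$ lies in $\mathbf B_{2C_1|x|}$, and on it $|\nabla V_j|\le C_2|x|$ with $C_2$ independent of $\varepsilon$. This is clear if $V_j$ is a quadratic form. Otherwise $r_0<|x^+|\le2C_1|x|$, so the constant part of $\nabla V_j$ is also $O(|x|)$. Hence (4) gives
$$W(x^+)^2\le W(x)^2-(\gamma-C_1C_2\varepsilon)|x|^2.$$
We may assume $\gamma\le\beta$. Choosing $\varepsilon$ with $C_1C_2\varepsilon\le\gamma/2$, we obtain (5) with $\rho^2=1-\gamma/(2\beta)$.

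If $|e|>\varepsilon|x|$, then $W(x^+)\le\sqrt\beta\,C_1(1+1/\varepsilon)|e|$, which determines $c_0$. ∎

Set
$$w_0:=\sqrt\alpha\,r_0,\qquad \mathcal E:=\{x\in\mathbf X:W(x)\le w_0\}\subset\mathbf B_{r_0},\qquad \eta:=\min\{\Delta,\rho w_0/c_0\}.$$
Then (5) yields
$$W(G_i(x)+H_ie)\le\rho W(x)\qquad(x\in\mathcal X_i\setminus\mathcal E,\ |e|\le\eta).\tag{6}$$
Let $[\xi]$ be a point of the lattice $(\eta/\sqrt n)\mathbb Z^n$ nearest to $\xi$, so that $|[\xi]-\xi|\le\eta$.

The next lemma reduces quantizer design to the choice of a finite set of values.

**Lemma 2.3.** *Let Assumption 2.1 hold, let $\mathcal P\subset\mathbb R^n$ be finite, and let $\bar r\ge r_0$. Suppose that every $x_0\in\mathbf X\cap\mathbf B_r$ can be steered into $\mathcal E$, without leaving $\mathbf X\cap\mathbf B_{\bar r}$, by steps $x_{k+1}=\Phi_{i_k}(x_k,p_k)$ with $p_k\in\mathcal P$. Then a controller (2) with $|\mathcal P|+O(1)$ levels and zoom factors $\{1,\rho\}$ stabilizes $\mathbf B_r$ and keeps the state in $\mathbf B_{\bar r}$.*

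*Proof.* Put $q(x):=[x]$ on $\mathcal E$. If $x\notin\mathcal E$ can be steered as in the statement, let $q(x)$ be the first value of a shortest such steering sequence. Put $q(x):=0$ elsewhere. With $\mu_k=1$, the length of a shortest sequence decreases at each step, so the state reaches $\mathcal E$ within $\mathbf X\cap\mathbf B_{\bar r}$.

From then on, use $\mu_{k+1}=\rho\mu_k$. If $W(x_k)\le\mu_kw_0$, then $|x_k/\mu_k|\le r_0$. On $\mathbf B_{r_0}$ the cells are conic and $W$ is positively homogeneous, so $x_k/\mu_k\in\mathcal E$. The quantization error is therefore at most $\mu_k\eta$, and (5) gives $W(x_{k+1})\le\mu_{k+1}w_0$. Induction completes the proof. ∎

The entry into $\mathcal E$ can be reported by a one-bit flag, which only doubles the number of symbols.

## III. Zooming Quantizer Case

Throughout this section, let $d:=\min\{m,\lfloor n/2\rfloor\}$.

### A. Lower bound

Write $x=(z,y,w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{n-2d}$, and let $v$ consist of the first $d$ entries of $u$. On $\mathbf X=\mathbb R^n$, consider
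$$z_{k+1}=\begin{cases}z_k/2,&|y_k|_\infty\le1,\\ 4z_k,&|y_k|_\infty>1,\end{cases}\qquad y_{k+1}=y_k+z_k+v_k,\qquad w_{k+1}=w_k/2.\tag{7}$$
One cell is the band $\mathcal X_0:=\{|y|_\infty\le1\}$. Its complement is divided into $2d$ cells according to the position and sign of the first entry of $y$ outside $[-1,1]$. All state matrices are invertible, and the input matrix is common to all modes. The component $z$ decays only while $y$ is held in the band, which requires cancelling $z$ with a fixed absolute accuracy.

**Theorem 3.1.** *The plant (7) satisfies Assumption 2.1. For every zooming controller (3), the set of $z_0$ for which the trajectory from $(z_0,0,0)$ is bounded has volume at most*
$$4^dN\sum_{l,j\ge0}(2l+j+1)^{J-1}2^{-d(l+2j)}<\infty.\tag{8}$$
*Hence no such controller is globally stabilizing, and stabilization of $\mathbf B_r$ requires $N\ge cr^d$, where $c>0$ depends only on $d$ and $J$.*

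*Proof.* Take the feedback $v=-y-z$ and $\Delta=1/2$. Then $\mathcal R_i\oplus\mathcal B_i\subset\mathcal X_0$ for every $i$. The functions $V_0=|x|^2$ and $V_i=17|x|^2$ ($i\ne0$) satisfy (4) with $\gamma=3/4$.

Consider a bounded trajectory with $z_0\ne0$. It must visit $\mathcal X_0$ at two consecutive times, since otherwise each factor $1/2$ in (7) is followed by a factor $4$. Let $k$ be the first time with $x_k,x_{k+1}\in\mathcal X_0$, and let $l$ be the number of visits to $\mathcal X_0$ before $k$. Each of these visits is followed by a time, still before $k$, at which the state is outside $\mathcal X_0$. Thus $k=2l+j$ for some $j\ge0$, and $z_k=2^{l+2j}z_0$. Consequently,
$$|2^{l+2j}z_0+v_k|_\infty=|y_{k+1}-y_k|_\infty\le2.\tag{9}$$
For fixed $l$, $j$, and $v_k$, this confines $z_0$ to a cube of volume $4^d2^{-d(l+2j)}$.

The parameter $\mu_k$ depends only on how often each zoom factor has been used, so it has at most $(k+1)^{J-1}$ possible values. Since $i_k=0$, there are at most $N(k+1)^{J-1}$ possible values of $v_k$. Summation gives (8). Comparison with the volume of the $d$-dimensional ball of radius $r$ proves the last assertion. ∎

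**Remark 3.2.** **(a)** If $\varphi$ also depends on a memory of $b$ bits, the same proof applies with $2^bN$ in place of $N$.

**(b)** Suppose that $\mu_k$ in (2) may be any positive number, chosen with exact knowledge of the state. By (9), every $z_0$ with a bounded trajectory still lies within distance $2\sqrt d$ of one of $N$ fixed lines. Hence $N\ge cr^{d-1}$. For $d\ge2$, even unrestricted zooming cannot give global stability.

### B. Upper bound

An accurate input takes more than $O(r^d)$ values only if both the possible states and the input directions have dimension greater than $n/2$. In that case, a single input direction suffices to remove one dimension from the possible states.

**Lemma 3.3.** *Let $C_0:=\max\{1,\max_i\|H_i^\dagger A_i\|\}$. For every mode $i$ and every subspace $\mathcal V\subset\mathbb R^n$, there is a matrix $Q$ with $\|Q\|\le C_0$ and $\dim Q\mathcal V\le d$ such that*
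$$\text{(a)}\quad H_iQ=H_i\qquad\text{or}\qquad\text{(b)}\quad\dim\,(A_i+H_iQ)\mathcal V<\dim\mathcal V.$$

*Proof.* If $\dim H_i\mathcal V\le d$, then $Q:=H_i^\dagger H_i$ satisfies (a).

Otherwise $d<\dim H_i\mathcal V\le m$. Hence $d=\lfloor n/2\rfloor$, and both $\dim\mathcal V$ and $\operatorname{rank}H_i$ exceed $n/2$. The subspace $\{\xi:A_i\xi\in\operatorname{im}H_i\}$ has dimension at least $\operatorname{rank}H_i$, so it contains a unit vector $\xi\in\mathcal V$. The matrix $Q:=-H_i^\dagger A_i\xi\xi^\top$ has rank at most $1\le d$ and satisfies $(A_i+H_iQ)\xi=0$. This gives (b). ∎

A step of type (b) may increase the Lyapunov function. However, it can be needed at most $n$ times in a time window, however long the window is.

**Theorem 3.4.** *Let $\mathbf X=\mathbb R^n$ and let Assumption 2.1 hold. For every $r\ge1$, a controller (2) with $O(r^d)$ levels and two zoom factors stabilizes $\mathbf B_r$, with $\sup_k|x_k|=O(r)$.*

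*Proof.* Fix one matrix $Q(i,\mathcal V)$ from Lemma 3.3 for each pair $(i,\mathcal V)$. Let $T>n$ be an integer, to be chosen below. Starting from $x_0\in\mathbf B_r$, and until $\mathcal E$ is reached, define
$$Q_k:=Q(i_k,\mathcal V_k),\qquad p_k:=[Q_kx_k],\qquad x_{k+1}:=\Phi_{i_k}(x_k,p_k).$$
Here $\mathcal V_k:=\mathbb R^n$ if $T$ divides $k$, and the other subspaces are given by
$$\mathcal V_{k+1}:=(A_{i_k}+H_{i_k}Q_k)\mathcal V_k.$$
With $e_k:=p_k-Q_kx_k$, we have
$$x_{k+1}=(A_{i_k}+H_{i_k}Q_k)x_k+h_{i_k}+H_{i_k}e_k,\qquad|e_k|\le\eta.\tag{10}$$

First we show that $\mathcal E$ is reached. If $Q_k$ satisfies (a), then (6) gives $W(x_{k+1})\le\rho W(x_k)$. Outside $\mathcal E$ we have $|x_k|>w_0/\sqrt\beta$. Therefore (4) and (10) give $W(x_{k+1})\le\Lambda W(x_k)$ at every step, where $\Lambda\ge1$ is independent of $T$.

In each window $lT\le k<(l+1)T$, the dimension of $\mathcal V_k$ never increases, so (a) fails at most $n$ times. Choose $T$ with $\Lambda^n\rho^{T-n}\le1/2$. Until the entry into $\mathcal E$,
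$$W(x_k)\le\Lambda^n2^{-\lfloor k/T\rfloor}W(x_0).$$
Thus $\mathcal E$ is reached within $\mathbf B_{\bar r}$, where $\bar r:=\max\{r_0,\Lambda^n\sqrt{\beta/\alpha}\,r\}$.

Next we count the values $p_k$. At the start of a window, $\operatorname{dist}(x_k,\mathcal V_k)=0$. Within the window, (10) gives
$$\operatorname{dist}(x_{k+1},\mathcal V_{k+1})\le C\operatorname{dist}(x_k,\mathcal V_k)+C$$
for a constant $C$. Hence $\operatorname{dist}(x_k,\mathcal V_k)\le D$, with $D$ independent of $k$, $x_0$, and $r$. It follows that $p_k$ is a lattice point of norm at most $C_0\bar r+\eta$ within distance $C_0D+\eta$ of $Q_k\mathcal V_k$. Since this subspace has dimension at most $d$, there are $O(r^d)$ such points.

The subspace $Q_k\mathcal V_k$ is determined by the modes since the start of the current window. It therefore belongs to a finite family independent of $x_0$ and $r$. All the $p_k$ thus lie in one set of size $O(r^d)$, and Lemma 2.3 applies. ∎

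### C. State constraints and the all-pairs condition

If $\mathbf X\ne\mathbb R^n$, a step of type (b) may leave $\mathbf X$, and the optimal exponent changes.

**Theorem 3.5.** *Let $d':=\min\{m,n-1\}$. Under Assumption 2.1, a controller (2) with $O(r^{d'})$ levels and two zoom factors stabilizes $\mathbf B_r$. Conversely, some plant satisfying Assumption 2.1 requires $N\ge cr^{d'}$, with $c>0$, for all $r\ge2$ and all controllers (3) that stabilize $\mathbf B_r$.*

*Proof.* Fix a mode $i$. By Lemma 2.3, it suffices to find $O(r^{d'})$ values such that, for every $x\in\mathcal X_i\setminus\mathcal E$ with $|x|\le\sqrt{\beta/\alpha}\,r$, one of them satisfies
$$\Phi_i(x,p)\in\mathbf X,\qquad W(\Phi_i(x,p))\le\rho W(x).\tag{11}$$

If $\operatorname{rank}H_i\le d'$, then the values $p=[H_i^\dagger H_ix]$ work by (6). Otherwise $d'=n-1$ and $H_i$ is invertible. Write $\mathrm{Cl}(\mathcal X_i)$ as the sum of a polytope and a convex cone $\mathcal C$. If $\mathcal C$ has empty interior, then $\mathcal X_i$ lies within a bounded distance of a hyperplane, and $p=[x]$ takes $O(r^{n-1})$ values.

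In the remaining case, take an interior point $a$ of $\mathcal X_i$, a unit vector $\xi$, and $\delta\in(0,1]$ with $\xi+\mathbf B_\delta\subset\mathcal C$. Then $a+t\xi+\mathbf B_{\delta t}\subset\mathcal X_i$ for all $t>0$. Set $\theta:=\rho\sqrt{\alpha/\beta}$. For $|x|\le\max\{1,2|a|/\theta\}$, use $p=[x]$.

For larger $x$, let $2^l\le|x|<2^{l+1}$ and $t:=\theta2^l/4$. The ball $a+t\xi+\mathbf B_{\delta t}$ lies in $\mathcal X_i\cap\mathbf B_{\theta|x|}$, so (11) holds whenever $\Phi_i(x,p)$ belongs to it. The set of such $p$ contains a ball of radius $\delta t/\|H_i\|$ whose center has norm $O(2^l)$. Hence $O(1)$ values suffice for each $l$, and $O(1+\log r)$ suffice in total.

For the converse, let $x=(z,y,w)\in\mathbb R\times\mathbb R^{d'}\times\mathbb R^{n-1-d'}$, and let $v$ consist of the first $d'$ entries of $u$. On $\mathbf X=\mathcal X_0\cup\mathcal X_1$, define
$$x^+=\begin{cases}x/2&\text{on }\mathcal X_0:=\{z\le0,\ |y|_\infty\le1\},\\ (-z,\,y+v,\,w)&\text{on }\mathcal X_1:=\{z>0\}.\end{cases}$$
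Assumption 2.1 holds with $v=-y$, $\Delta=1$, $V_0=|x|^2$, and $V_1=2|x|^2$. A trajectory from $(1,y_0,0)$ stays in $\mathbf X$ only if $|y_0+v_0|_\infty\le1$. Since $v_0$ takes at most $N$ values, $N$ cubes of side two must cover the ball $\{|y_0|\le r/2\}$. ∎

For comparison, the standard zooming argument [2] applies when the decrease is imposed for all pairs of modes.

**Proposition 3.6.** *Let $\mathbf X=\mathbb R^n$, and let Assumption 2.1 hold with (4) valid for all modes $j$. Then one quantizer, used in (2) with $\mu_k=\rho^kr$, gives $|x_k|\le\sqrt{\beta/\alpha}\,\rho^kr$ for every $r$ and every $x_0\in\mathbf B_r$.*

*Proof.* In Lemma 2.2, the bound $|e|\le\Delta$ was used only to ensure that the next mode belongs to $\mathcal S_i$. Thus (5) now holds for all $e$. Choose $q$ with error at most $\rho\sqrt\beta/c_0$ on $\mathbf B_{\sqrt{\beta/\alpha}}$. Induction gives $W(x_k)\le\sqrt\beta\,\mu_k$. ∎

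## IV. Unlimited Memory Case

We now remove all restrictions on the structure of the controller, and let $\mathbf X=\mathbb R^n$. At time $k$, the encoder sends a symbol $\sigma_k\in\{1,\dots,N\}$ that depends on $r$ and $x_0,\dots,x_k$. The input $u_k$ is an arbitrary function of $r$, $\sigma_0,\dots,\sigma_k$, and $i_0,\dots,i_k$. As in [9], the modes are supplied in addition to the symbols. Define the optimal peak
$$\Pi_N(r):=\inf\ \sup_{x_0\in\mathbf B_r}\ \sup_{k\ge0}|x_k|,$$
where the infimum is over all such strategies that stabilize $\mathbf B_r$, and $\inf\emptyset=\infty$. For $L>1$ and $N>L^n$, set
$$\kappa:=\frac{\log N}{\log N-n\log L}=1+\frac{n\log L}{\log(N/L^n)}.$$

### A. Upper bound

**Theorem 4.1.** *Let $\mathbf X=\mathbb R^n$ and let Assumption 2.1 hold. If $\|A_i\|\le L$ for all $i$, where $L>1$, and if $N>L^n$, then $\Pi_N(r)=O(r^\kappa)$.*

*Proof.* A ball of radius $a$ can be covered by at most $(3a/b)^n$ balls of radius $b\le a$. Choose an integer $T$ with $(6L^T)^n\le N^T$, and set $\delta:=\min\{1,\Delta L^{-T}\}$.

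First apply $u_k=0$. Then $|x_k|\le C_1L^kr$, where $C_1:=1+\max_i|f_i|/(L-1)$. Continue until the time
$$t_0:=\left\lceil\frac{n\log(3C_1r/\delta)}{\log(N/L^n)}\right\rceil,$$
which satisfies $(3C_1L^{t_0}r/\delta)^n\le N^{t_0}$. The encoder computes $x_{t_0}$ from $x_0$ and uses the first $t_0$ symbols to specify an estimate $\hat x_{t_0}$ with error at most $\delta$. The peak up to this time is $O(L^{t_0}r)=O(r^\kappa)$.

Divide the remaining time into blocks of length $T$, numbered $l=0,1,\dots$. Within a block, the controller uses
$$u_k=K_{i_k}\hat x_k+g_{i_k},\qquad\hat x_{k+1}=A_{i_k}\hat x_k+B_{i_k}u_k+f_{i_k}.$$
The error $e_k:=\hat x_k-x_k$ obeys $e_{k+1}=A_{i_k}e_k$. If it is at most $2^{-l}\delta$ at the start of block $l$, then it is at most $2^{-l}\delta L^T$ throughout the block. The encoder can compute the final error at the start of the block. By the choice of $T$, the symbols of that block specify this error to within $2^{-l-1}\delta$, and the controller corrects $\hat x$ when the block ends.

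Hence $|e_k|\le\Delta$ for $k\ge t_0$, and $e_k\to0$. Lemma 2.2 gives $W(x_k)\le\max\{W(x_{t_0}),c_0\Delta\}$ for $k\ge t_0$, and $W(x_k)\to0$. ∎

### B. Lower bound

A controller could try to improve on Theorem 4.1 by acting earlier. It could also move the state toward a cell boundary and learn from the next mode. We construct plants on which neither gives a substantial gain, beginning with a counting lemma that accounts for the information in the modes.

**Lemma 4.2.** *Let $\mathcal X_*$ be a cell, and let $\tau\le\infty$ be the first time at which $x_k\in\mathcal X_*$. Suppose that there are $L_*>1$, $\theta\ge1$, $c,C>0$, and, for all large $r$, sets $\mathcal W_r\subset\mathbf B_r$ of volume at least $cr^n$ such that the following hold for initial states in $\mathcal W_r$ and arbitrary inputs:*

1. *$|x_k|\ge crL_*^k$ for all $k\le\tau$.*
2. *At most $C\theta^k$ mode sequences $(i_0,\dots,i_k)$ can occur with $\tau=k$.*
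3. *For each such sequence and fixed $u_0,\dots,u_{k-1}$, the initial states producing it have volume at most $CL^{-nk}$.*

*Then, for every $N>L^n$, there is $c'>0$ such that for all large $r$,*
$$\Pi_N(r)\ge c'\,r^{\,1+n\log L_*/\log(\theta N/L^n)}.\tag{12}$$

*Proof.* Fix a strategy. The modes and the symbols $\sigma_0,\dots,\sigma_{k-1}$ determine $u_0,\dots,u_{k-1}$. Hence the initial states in $\mathcal W_r$ with $\tau\le t$ have volume at most
$$C^2\sum_{k=0}^t(\theta N/L^n)^k\le C'(\theta N/L^n)^t.$$
This is less than $cr^n$ for an integer $t\ge n\log r/\log(\theta N/L^n)-O(1)$. Some initial state in $\mathcal W_r$ therefore has $\tau>t$, and property 1 gives (12). ∎

The next lemma supplies the Lyapunov functions.

**Lemma 4.3.** *Let $\mathbf X=\mathbb R^n$, $f_i=0$, and $g_i=0$, and fix $\Delta>0$. Suppose that there are integers $t_i\ge0$ such that, for each $i$, either $A_i+H_i=0$ or $t_j<t_i$ for all $j\in\mathcal S_i$. Then Assumption 2.1 holds.*

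*Proof.* Set $\lambda:=1+\max_i\|A_i+H_i\|^2$ and $V_i(x):=\lambda^{t_i}|x|^2$. If $A_i+H_i=0$, then (4) holds with $\gamma=1$. Otherwise, for $j\in\mathcal S_i$,
$$V_j(G_i(x))\le\lambda^{t_i-1}(\lambda-1)|x|^2\le V_i(x)-|x|^2.\qquad∎$$

In the plant below, the state must pass $n$ thin gates at consecutive times, which requires accurate knowledge of all $n$ coordinates. After a missed gate, it enters a long stretch in which it grows and the modes reveal nothing.

**Theorem 4.4.** *Let $n\ge2$, $L>1$, $N>L^n$, and $\varepsilon>0$. There is a single-input plant on $\mathbf X=\mathbb R^n$, satisfying Assumption 2.1 and $\|A_i\|\le L$, such that*
$$\Pi_N(r)\ge r^{\kappa-\varepsilon}\qquad\text{for all large }r.$$
*For the same plant, $\Pi_{N'}(r)/r\to\infty$ as $r\to\infty$ for every alphabet size $N'$.*

*Proof.* We treat $n\ge3$ here and $n=2$ in the Appendix. Write $x=(\zeta,y)\in\mathbb R^2\times\mathbb R^{n-2}$ and fix an integer $T>n$. Let $\Theta$ rotate $\zeta$ by $2\pi/T$ and fix $y$. Define the wedges
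$$\mathcal D_j:=\{x:\zeta\ne0,\ 2\pi j/T\le\arg\zeta<2\pi(j+1)/T\}\qquad(0\le j<T).$$
Let $B$ be the third coordinate vector, so that $\Theta B=B$. Choose a basis $\ell_0,\dots,\ell_{n-1}$ of $\mathbb R^n$ with $\ell_j^\top B=1$ for all $j$, and define the gates
$$\mathcal G_j:=\{x\in\mathcal D_j:|\ell_j^\top\Theta^{-j}x|\le1\}\qquad(0\le j<n).$$
Each set $\mathcal D_j\setminus\mathcal G_j$ consists of two polyhedra, which we call miss cells. The cells of the plant are the gates, the $2n$ miss cells, the wedges $\mathcal D_n,\dots,\mathcal D_{T-1}$, and $\{\zeta=0\}$. The dynamics are $x^+=A_ix+Bu$, where
$$A_i:=\begin{cases}L\Theta&\text{on }\mathcal D_n,\dots,\mathcal D_{T-1},\ \mathcal G_0,\dots,\mathcal G_{n-2},\\ L\Theta^{n-j}&\text{on }\mathcal D_j\setminus\mathcal G_j\quad(0\le j<n),\\ 0&\text{on }\mathcal G_{n-1}\text{ and }\{\zeta=0\}.\end{cases}\tag{13}$$
The input does not affect $\zeta$, and hence does not affect the next wedge.

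First we check Assumption 2.1. Consider the chain
$$\text{miss cell}\to\mathcal D_n\to\dots\to\mathcal D_{T-1}\to\mathcal G_0\to\dots\to\mathcal G_{n-1}.$$
On the cell preceding $\mathcal G_j$ in this chain, take $K_i:=-L\ell_j^\top\Theta^{1-j}$, which gives $\ell_j^\top\Theta^{-j}G_i(x)=0$. Take $K_i:=0$ on all other cells. For small $\Delta$, each cell with $A_i\ne0$ has $\mathcal R_i\oplus\mathcal B_i$ contained in the next cell of the chain. Lemma 4.3 therefore applies.

Next we verify the hypotheses of Lemma 4.2 with
$$\mathcal X_*:=\mathcal G_{n-1},\qquad\mathcal W_r:=\{x\in\mathcal D_n\cap\mathbf B_r:|\zeta|\ge r/2\}.$$
Since $|\zeta_k|=L^k|\zeta_0|$ for $k\le\tau$, property 1 holds with $L_*=L$.

Up to time $\tau$, a trajectory consists of rounds starting in $\mathcal D_n$. Each round follows the chain until it either reaches $\mathcal G_{n-1}$ or ends in a miss cell. A failed round lasts more than $T-n$ steps, and its miss cell determines all its modes. Hence at most $2(2n)^{k/(T-n)}$ mode sequences have $\tau=k$. This is property 2 with $\theta=(2n)^{1/(T-n)}$.

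For $x_t\in\mathcal D_j$, set $\xi_t:=\Theta^{-j}x_t$. By (13), $\xi_{t+1}=L\xi_t+Bu_t$ for $t<\tau$. If $\tau=k$, then
$$|\ell_j^\top\xi_{k-n+1+j}|\le1\qquad(0\le j<n).$$
For fixed inputs, this confines $\ell_j^\top\xi_0$ to an interval of length $2L^{-(k-n+1+j)}$. Since the $\ell_j$ form a basis and $\xi_0$ is a fixed rotation of $x_0$, property 3 follows.

As $T\to\infty$, the exponent in (12) tends to $\kappa$, which proves the first assertion. For fixed $T$, this exponent exceeds one for every alphabet size greater than $L^n$. The second assertion follows because $\Pi_{N'}$ is nonincreasing in $N'$. ∎

**Remark 4.5.** **(a)** Theorems 4.1 and 4.4 give
$$\sup\ \limsup_{r\to\infty}\frac{\log\Pi_N(r)}{\log r}=\kappa,$$
where the supremum is over the plants in Theorem 4.1. We do not claim that a single plant attains it.

**(b)** By Proposition 3.6, the plants of Theorems 3.1 and 4.4 do not satisfy the all-pairs condition for any gains. The condition of [9] thus covers strictly more plants, and these include plants that need qualitatively more information.

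## V. Numerical Example

Consider (7) with $n=2$ and $m=1$, for which
$$A_0=\begin{bmatrix}1/2&0\\1&1\end{bmatrix},\qquad A_1=A_2=\begin{bmatrix}4&0\\1&1\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\1\end{bmatrix}.$$
The strategies of [9] have $J=2$ zoom factors. The sum in (8) is then $80/9$, so stabilization of $\mathbf B_r$ requires $r\le160N/9$. An 8-bit quantizer therefore cannot cover the radius $r=4552$, whatever its regions, the gains, and the two zoom factors are. On the other hand, $\max_i\|A_i\|^2=9+\sqrt{65}<18$. By Theorem 4.1, a controller with memory stabilizes every ball with 18 symbols, and with 8 bits it achieves the peak $O(r^{2.05})$.

Next consider (13) with $n=3$, $L=2$, and $T=103$. For large $r$, Theorem 4.1 and (12) give
$$r^{3.92}\le\Pi_{16}(r)\le Cr^4,\qquad r^{1.99}\le\Pi_{64}(r)\le Cr^2.$$
Under exact state feedback, the same plant reaches the origin in a bounded number of steps with peak $O(r)$.

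## VI. Conclusion

We have determined the worst-case cost of enlarging the initial set in quantized control of PWA systems, under a Lyapunov condition based on one-step reachable sets. With a fixed number of zoom factors, the exponent of the number of levels is $\min\{m,\lfloor n/2\rfloor\}$ without state constraints and $\min\{m,n-1\}$ with them. For unconstrained plants with $\|A_i\|\le L$, controllers with unlimited memory can use any fixed alphabet of size $N>L^n$, and the worst-case overshoot exponent is $\log N/(\log N-n\log L)$. The optimal exponents of an individual plant may be smaller, and their computation remains open.

## Appendix

We prove Theorem 4.4 for $n=2$. The input now changes the direction of the state, so we place the long stretch in a quadrant that the controlled steps cannot reach.

Write $x=(a,b)$, and let $\Theta(\psi)$ be the rotation by $\psi$. Fix an integer $T\ge2$ with $L^T>4$, and set $\phi:=\pi/(2T)$. Define
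$$\mathcal D_j:=\{x\ne0:j\phi\le\arg x<(j+1)\phi\}\qquad(0\le j<4T),$$
$$\mathcal Z:=\{|a|+|b|\le3\},\qquad\mathcal G_0:=\{|a+b|\le1,\ a-b>3\},\qquad\mathcal G_1:=-\mathcal G_0.$$
The last three sets are disjoint and cover the strip $\{|a+b|\le1\}$. We have $a>0>b$ on $\mathcal G_0$ and $a<0<b$ on $\mathcal G_1$.

The cells are $\mathcal Z$, $\mathcal G_0$, $\mathcal G_1$, and the nonempty sets $(\mathcal D_j\setminus\mathcal Z)\cap\{\pm(a+b)>1\}$. These sets are polyhedra because each $\mathcal D_j$ lies in a closed quadrant. For $2T\le j<3T$, there is one such cell, $\mathcal C_j:=\mathcal D_j\setminus\mathcal Z$, and it lies in $\{a\le0,\ b\le0\}$. We call the remaining ones, at most $8T$ in number, miss cells. Define
$$x^+=\begin{cases}L\Theta(\phi)x&\text{on }\mathcal C_j\quad(2T\le j<3T-1),\\ L\Theta((T+1)\phi)x+(0,u)&\text{on }\mathcal C_{3T-1},\\ L\Theta(3\pi/4)x+(u,0)&\text{on }\mathcal G_0,\\ L\Theta((2T-j)\phi)x&\text{on miss cells in }\mathcal D_j,\\ 0&\text{on }\mathcal Z\text{ and }\mathcal G_1.\end{cases}$$
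The rotation on $\mathcal C_{3T-1}$ maps this cell into $\mathcal D_0$. For every input, we therefore have
$$a^+\ge L|x|\cos\phi\ge\frac{L|x|}2\quad\text{on }\mathcal C_{3T-1},\qquad b^+=\frac{L(a-b)}{\sqrt2}\ge\frac{L|x|}2\quad\text{on }\mathcal G_0.\tag{14}$$

On these two cells, choose the linear feedback that makes $a^++b^+=0$. For small $\Delta$, (14) shows that their sets $\mathcal R_i\oplus\mathcal B_i$ lie in $\mathcal Z\cup\mathcal G_0$ and $\mathcal Z\cup\mathcal G_1$, respectively. Thus every transition either enters $\mathcal Z$ or follows the chain
$$\text{miss cell}\to\mathcal C_{2T}\to\dots\to\mathcal C_{3T-1}\to\mathcal G_0\to\mathcal G_1.$$
Lemma 4.3 gives Assumption 2.1.

We apply Lemma 4.2 with $\mathcal X_*:=\mathcal G_1$ and $\mathcal W_r:=\{x\in\mathcal D_{2T}:r/2\le|x|\le r\}$, where $r>6$. Consider arbitrary inputs. As long as $\mathcal Z$ is not entered, a round passes through the $T$ cells $\mathcal C_j$ and then, by (14), enters $\mathcal G_0$ or a miss cell. From $\mathcal G_0$, it enters $\mathcal G_1$ or a miss cell.

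Every step multiplies the norm by $L$, except for at most two steps per round, where the factor is at least $L/2$. By induction,
$$|x_k|\ge4^{-\lfloor k/T\rfloor}L^k|x_0|>3\qquad(k\le\tau).$$
Hence $\mathcal Z$ is not entered up to time $\tau$, and property 1 holds with $L_*=4^{-1/T}L>1$.

A failed round lasts more than $T$ steps. Its modes are determined by its miss cell and by whether it visits $\mathcal G_0$. Thus property 2 holds with $\theta=(16T)^{1/T}$.

If $\tau=k$, then $x_{k-1}=(a,b)\in\mathcal G_0$ and $x_k\in\mathcal G_1$, so
$$|a+b|\le1,\qquad|u_{k-1}-\sqrt2\,Lb|\le1.$$
These inequalities define a parallelogram of area $2\sqrt2/L$. For fixed modes and inputs, the map $x_0\mapsto x_{k-1}$ is affine with determinant $L^{2(k-1)}$, which gives property 3.

Since $L_*\to L$ and $\theta\to1$ as $T\to\infty$, both assertions of Theorem 4.4 follow from (12) as before. ∎
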